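# CARTopt: a short proof of the cluster point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given of the convergence theorem of Robertson, Price and Reale for the CARTopt algorithm. If the objective function is lower semi-continuous and the stopping rule is removed, then on almost every run whose evaluated points are bounded, all cluster points of the iterates are essential local minimizers. The proof waits for the first sample that either falls below a given level or leaves a given ball. Treating these outcomes together cancels the volume of the sampling region, so no uniform bound on that volume is needed. One sum over disjoint events then handles all cluster points at once.

**Keywords** Nonsmooth optimization · Random search · CARTopt · Essential local minimizer

## 1 Introduction

Consider the search for a local solution of

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

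where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous but possibly discontinuous. Sampling from a density cannot detect a set of measure zero, and the notion of a solution used in [7] disregards such sets. Throughout, $m$ is Lebesgue measure and $B(x,r)$ is the open Euclidean ball with center $x$ and radius $r$.

**Definition 1** (Essential local minimizer) For $x_*\in\mathbb R^n$ and $\epsilon>0$, write

$$\mathfrak E(x_*,\epsilon)=\{x\in B(x_*,\epsilon): f(x)<f(x_*)\}.$$

If $m(\mathfrak E(x_*,\epsilon))=0$ for some $\epsilon>0$, and hence for every smaller one, then $x_*$ is an essential local minimizer.

Convergence proofs for random search usually show that a set of good points cannot be missed forever, as in Solis and Wets [9]. Price, Reale and Robertson [6] used random perturbations to obtain convergence on nonsmooth problems. Robertson, Price and Reale [7] described CARTopt, which samples from boxes selected by classification and regression trees (CART). Their main result [7, Theorem 14] states that, under lower semi-continuity and boundedness assumptions, its cluster points are almost surely essential local minimizers. A variant for bound constrained global optimization is treated in [8].

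Related results are known for other algorithms. Audet, Bouchet and Bourdin [2, 3], building on [1], generate trial points that are dense near certain limit points. They deduce local optimality in [3] under a piecewise continuity condition. Glasmachers [4] measures the progress of an evolution strategy by the volume of the set of better points, and a similar quantity is used below. Greenstein and Hallak [5] prove almost sure directional stationarity of all cluster points for locally Lipschitz, directionally differentiable objectives. They use a countable family of balls and Lévy's conditional Borel–Cantelli lemma [10, Sect. 12.15].

The purpose of this note is to simplify the proof of [7, Theorem 14]. The original proof, which is the only one known to the present author, estimates the chance of sampling a descent set near a cluster point. That estimate involves the volume of the sampling region, and the descent set depends on the future of the run. The argument given here avoids both complications in two steps.

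(i) Count leaving a fixed ball, as well as falling below a fixed level, as a success. The chance of success then has a lower bound in which the total volume does not appear.

(ii) Sum this bound up to the first success. If there is no success, the volume of the better points available to the sampler inside the ball almost surely tends to zero.

What remains is deterministic. The summation in (ii) is a standard device, which gives an elementary special case of Lévy's lemma. The contribution is its combination with (i).

Section 2 recalls the algorithm and reads three properties from its definition. The theorem is proved in Sect. 3, without using any result of [7]. Section 4 compares the two proofs, and Sect. 5 concludes.

## 2 The CARTopt algorithm

The parameters include a batch size $N$, a fraction $\phi\in(0,1)$ with $\lfloor\phi N\rfloor\ge1$, a radius $\delta>0$ and a point $x_0$ with $f(x_0)<\infty$. The first iterate $z_1$ is the best member of a finite set containing $x_0$. Iteration $k$ classifies a training set, builds a sampling region $\mathcal L_k$, and draws $N$ points from it. As in [7, Sect. 7], the stopping rule is omitted. Ties are understood to be broken by measurable rules.

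### 2.1 Training data and classification

The training set consists of finitely many evaluated points. At most $\lfloor\phi N\rfloor$ of them, chosen for their small function values, are labelled *low*, and the others *high*. It is a rule of the algorithm that $z_k$ is retained and labelled low [7, Fig. 1 and Sect. 3].

### 2.2 CART partition

The partition is built in coordinates obtained by a Householder reflection, which changes neither distances nor volumes. Axis-parallel cuts are taken from a finite list until no cell holds both low and high points. The cells holding low points are the *low boxes*. There are at most $N$ of them, and one holds $z_k$.

Let $x_j^-$ and $x_j^+$ be the least and greatest $j$th coordinates of the low points in a given low box. The box is adjusted as follows [7, Sects. 5.1–5.3].

(a) Each finite bound is moved outwards, if necessary, to lie at least $\delta$ beyond the corresponding $x_j^\pm$.

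(b) If the box holds several low points, each infinite bound is replaced by $x_j^\pm\pm\alpha\max\{x_j^+-x_j^-,\delta\}$. The factor $\alpha\in\{\frac13,1,3,\dots,3^{10}\}$ is selected by evaluating $f$ at trial points on the new face. These trial points may join the low points.

(c) If the box holds just one low point, it is replaced by a cube centered there with half-width $\frac12\max\{v^{1/n},\delta\}$. Here $v$ is a finite number computed from the volumes of bounded boxes of the current or previous iteration.

Let $A_1,A_2,\dots$ be the adjusted boxes, viewed in the original coordinates, and let $\mathcal L_k$ be their union. They are bounded, they may overlap, and there are at most $N$ of them. The three adjustments leave margins of at least $\delta$, $\delta/3$ and $\delta/2$, respectively, between a face and the low points of its box. Since $z_k$ is low,

$$B(z_k,\delta/3)\subset\mathcal L_k. \tag{2}$$

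### 2.3 Generating the next batch

Put $V_k=\sum_i m(A_i)$, so that $0<V_k<\infty$. Each new point is obtained by choosing $A_i$ with probability $m(A_i)/V_k$ and then sampling uniformly in that box.

Only the first point of the batch, denoted $y_k$, is needed. Let $\mathcal F_k$ be the $\sigma$-algebra of everything that happens before $y_k$ is drawn, including the construction of the boxes. Let $P_k$ be the conditional distribution of $y_k$ given $\mathcal F_k$. Its density $p_k(x)$ is the number of boxes containing $x$, divided by $V_k$. Thus

$$p_k\ge 1/V_k \ \text{ on } \mathcal L_k, \qquad p_k\le N/V_k \ \text{ on } \mathbb R^n. \tag{3}$$

The next iterate is at least as good as $z_k$ and every point of the batch, so

$$f(z_{k+1})\le\min\{f(z_k),f(y_k)\}. \tag{4}$$

An iteration involves finitely many cuts, trial points and samples. Hence $z_k$ and $y_k$ are defined for all $k\ge1$.

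## 3 Convergence analysis

The hypotheses of [7, Theorem 14] are the following.

**Assumption 2**

(a) Some compact set contains every evaluated point;

(b) $\inf_k f(z_k)>-\infty$; and

(c) $f$ is lower semi-continuous.

Here the compact set in (a) may depend on the run, and (b) will not be used. Condition (c) implies that $f$ is Borel measurable.

**Theorem 3** *Let $f$ be lower semi-continuous, and let CARTopt run without its stopping rule. On almost every run satisfying Assumption 2(a), the sequence $\{z_k\}$ has a cluster point, and every cluster point $z_*$ satisfies*

$$m\bigl(\mathfrak E(z_*,\delta/6)\bigr)=0.$$

*In particular, under Assumption 2, with probability one all cluster points of $\{z_k\}$ are essential local minimizers of $f$.*

*Proof* Fix a rational $q$ and a ball $K=B(0,R)$ with $R$ a positive integer. Let $\tau$ be the first $k$ for which $f(y_k)<q$ or $y_k\notin K$, with $\tau=\infty$ if there is none. Put

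$$D_k=\{x\in\mathcal L_k\cap K: f(x)<q\},\qquad \theta_k=\frac{m(D_k)}{N\,m(K)}\le1 .$$

By (3), $P_k(D_k)\ge m(D_k)/V_k\ge\theta_kP_k(K)$. So on the event $\{\tau\ge k\}$, which belongs to $\mathcal F_k$,

$$\Pr(\tau=k\mid\mathcal F_k)\ \ge\ \theta_kP_k(K)+P_k(\mathbb R^n\setminus K)\ \ge\ \theta_k. \tag{5}$$

Taking expectations and summing gives

$$\mathbb E\sum_{k\ge1}\theta_k\mathbf 1_{\{\tau\ge k\}}\ \le\ \sum_{k\ge1}\Pr(\tau=k)\ \le\ 1. \tag{6}$$

The series on the left is therefore almost surely finite. There are countably many pairs $(q,K)$, so on almost every run, for all of these pairs,

$$\tau=\infty\quad\text{implies}\quad m(D_k)\to0. \tag{7}$$

Take such a run satisfying Assumption 2(a). The iterates are bounded, so they have a cluster point. Let $z_*$ be any one. Choose $K$ to contain $B(z_*,\delta/6)$ and every $y_k$, and let $q<f(z_*)$ be rational. By (4) and lower semi-continuity, $f(y_k)\ge f(z_{k+1})\ge f(z_*)>q$ for all $k$, and so $\tau=\infty$. For the infinitely many $k$ with $\|z_k-z_*\|<\delta/6$, inclusion (2) gives

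$$\{x\in B(z_*,\delta/6): f(x)<q\}\subset D_k .$$

By (7), the set on the left has measure zero. The union of these sets over all rational $q<f(z_*)$ is $\mathfrak E(z_*,\delta/6)$. $\square$

## 4 Discussion

The proof in [7] supposes that a cluster point has a nearby descent set $\mathfrak E$ of positive measure. It bounds the probability of sampling $\mathfrak E$ from below by $m(\mathfrak E)/(|\omega_L|\,m(\mathcal L_k))$, where $\omega_L$ is the set of low points, and concludes that $\mathfrak E$ is eventually sampled. As printed it is about as long as the proof above, but it leaves two steps to the reader. The present proof needs neither of them.

First, positive probabilities need not force a success, since they may be summable. The construction in [7] makes each $m(\mathcal L_k)$ finite, but the argument also needs control of these volumes as $k\to\infty$. A uniform bound can be obtained by following Assumption 2(a) through the reflection, the cuts and all three adjustments, with an induction for the cubes whose size depends on the previous iteration. Inequality (5) replaces this work. Any probability that a large region draws away from $K$ is counted as success, and $V_k$ cancels.

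Second, $\mathfrak E$ depends on the whole run, whereas the sampling distribution applies to sets that are known before the sample is drawn. The distinction matters: the complement of the set of all sample points has full measure and is never sampled. The usual remedy is to localize the cluster points with a countable family of small balls and apply Lévy's lemma to the visits to each, as is done for a different algorithm in [5]. Here $D_k$ is known before $y_k$ is drawn, and (7) is established before any cluster point is chosen. No localization is required, and the only probabilistic estimates are (5) and (6).

## 5 Conclusion

For lower semi-continuous objectives, the cluster points of almost every CARTopt run with bounded evaluated points have been shown to be essential local minimizers by summing one inequality up to a first success. A single null set and a single radius $\delta/6$ serve for all cluster points, and the lower bound on the function values assumed in [7] is not needed. The algorithm enters only through (2), (3) and (4). The same proof therefore applies, under the same hypotheses, to any random search method with those three properties.
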